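# A short convergence proof for a smoothing method for nonlinear complementarity problems, with corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Hao (Open Math., 2019) stated global and local quadratic convergence of a smoothing method for the nonlinear complementarity problem with an arbitrary continuously differentiable function $F$. We show by one-dimensional examples that both statements are false as printed, and we give short proofs of corrected versions. All the global conclusions hold if one accumulation point $x^*$ is a solution, or if $F'(x^*)$ is a $P_0$-matrix. If, in addition, every matrix in the C-subdifferential of the residual at $x^*$ is nonsingular, the whole sequence converges superlinearly. It converges quadratically when $F'$ is also Lipschitz near $x^*$. The proofs rest on one monotone quantity and on Euler's identity, and they do not need strict complementarity.

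**Keywords:** Nonlinear complementarity problems, Smoothing method, Global convergence, Quadratic convergence, Counterexample

**MSC:** 90C33, 65K05

## 1 Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1.1}$$

Smoothing methods write (1.1) as a nonsmooth equation $\Phi(x)=0$ and take Newton-type steps for smooth approximations $\Phi_\tau$ while reducing $\tau$. Chen, Qi and Sun [1] introduced the rule for reducing $\tau$ that is studied here, and obtained fast local convergence from semismoothness and Jacobian consistency. Kanzow and Pieper [2] adapted their method to general complementarity problems. Qi, Sun and Zhou [3] treated $\tau$ as an additional variable. For smooth equations, Levenberg–Marquardt methods with a line search were analysed by Yamashita and Fukushima [4]; see also [5]. Zhu and Hao [6] combined such a step with the parameter rule of [1, 2]. For an infinite sequence $\{x^k\}$ produced by their method, with parameters $\tau_k$, they stated the following.

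- **(G)** [6, Theorems 4.1 and 4.2] If $\{x^k\}$ has an accumulation point, then the parameter is reduced infinitely often, and $\tau_k$, $\Phi_{\tau_k}(x^k)$ and $\Phi(x^k)$ tend to zero. Hence every accumulation point solves (1.1).
- **(L)** [6, Theorem 4.3] If $x^*$ is an accumulation point and every matrix in $\partial_C\Phi(x^*)$ is nonsingular, then $x^k\to x^*$ quadratically.

These statements cannot be proved as printed, because both fail for an affine function of one variable (Example 5.1). The argument in [6] shows, in its equation (4.3), that an accumulation point is stationary for a smoothed merit function. It then takes that point to be a zero of the function, which does not follow. Statement (L) also fails for a second reason: continuity of $F'$ does not give a quadratic rate (Example 5.2).

We prove all the conclusions of (G) and (L), for the same method and all its parameter values, after repairing these two points. We assume that one accumulation point (in (L), the point $x^*$) is a solution or has a $P_0$ Jacobian $F'$. For the quadratic rate we also assume that $F'$ is Lipschitz near $x^*$. Theorem 4.1 describes what happens with no added assumption. The proof differs from that in [6], which follows the pattern of [1, 2], in two main ways.

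- The residual is not estimated block by block between reductions of $\tau$. We observe that $\|\Phi_{\tau_k}(x^k)\|+\sqrt{2n}\,\tau_k$ is nonincreasing and take one limit.
- The local analysis needs no estimate of the distance from $\Phi'_{\tau_k}(x^k)$ to $\partial_C\Phi(x^k)$, no theorem on semismooth functions and no matrix perturbation lemma. The threshold $\overline\tau$, which [2, 6] compute to control that distance, can be removed from Zhu and Hao's method.

Several ingredients are known. Adding a multiple of the smoothing parameter to obtain monotonicity is a device from smoothing methods for minimization; see Bian and Chen [7]. Linearizing jointly in $(\tau,x)$ follows the viewpoint of [3]. Lemma 2.1 is standard, and so is the Armijo argument in Theorem 4.1(b) (cf. [8, Proposition 1.2.1]). The argument that traps the iterates near $x^*$ is a variant of one used by Moré and Sorensen [9]. We prove each of these steps in full.

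Norms are Euclidean for vectors and spectral for matrices. A $P_0$-matrix is a square matrix whose principal minors are nonnegative. We write $f'(x;v)$ for the one-sided directional derivative and $\partial f(x)$ for Clarke's generalized gradient. The C-subdifferential $\partial_C\Phi(x)$ consists of the matrices whose $i$-th row lies in $\partial\Phi_i(x)$ for every $i$.

Section 2 gives the properties of the smoothing function, and Section 3 recalls the algorithm. Convergence is proved in Section 4. Section 5 contains the counterexamples.

## 2 Properties of the smoothing function

Fix $\theta\in[0,1]$. The smoothing function used in [6] is $\varphi(\tau,a,b)=a+b-r(\tau,a,b)$, where

$$r(\tau,a,b)=\sqrt{a^2+b^2-2\theta ab+2\tau^2}=\big\|\big(\sqrt2\,\tau,\ a-\theta b,\ \sqrt{1-\theta^2}\,b\big)\big\|. \tag{2.1}$$

Thus $\varphi$ is Lipschitz, concave and positively homogeneous of degree one, and it is smooth where $r>0$. For $\tau\ge0$ put

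$$\Phi_\tau(x)=\big(\varphi(\tau,x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_\tau=\tfrac12\|\Phi_\tau\|^2,\qquad \Phi=\Phi_0,\qquad \Psi=\Psi_0 .$$

Squaring shows that $\varphi(0,a,b)=0$ exactly when $a+b\ge0$ and $ab=0$. So the zeros of $\Phi$ are the solutions of (1.1). With $\kappa=\sqrt{2n}$, the triangle inequality in (2.1) gives

$$\|\Phi_\tau(x)-\Phi_{\tau'}(x)\|\le\kappa|\tau-\tau'|. \tag{2.2}$$

For $\tau>0$ we have $|\partial_\tau\varphi|\le\sqrt2$, while $\partial_a\varphi=1-(a-\theta b)/r$ and $\partial_b\varphi=1-(b-\theta a)/r$ lie in $(0,2)$. Hence

$$\Phi'_\tau(x)=D_a+D_bF'(x), \tag{2.3}$$

where $D_a$ and $D_b$ are diagonal with diagonal entries in $(0,2)$.

**Lemma 2.1.** *If $\tau>0$ and $F'(x)$ is a $P_0$-matrix, then $\Phi'_\tau(x)$ is nonsingular.*

*Proof.* Let $D=D_b^{-1}D_a$ and $M=F'(x)$. Expansion in principal minors gives

$$\det(D+M)=\sum_{S\subseteq\{1,\dots,n\}}\det M_{SS}\prod_{i\notin S}D_{ii}\ge\det D>0. \qquad\square$$

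We need one fact about generalized gradients. Let $f$ be locally Lipschitz and directionally differentiable at $x$, and let $g$ be a row vector. Then

$$gv\ge f'(x;v)\ \text{ for all }v\quad\Longrightarrow\quad g\in\partial f(x). \tag{2.4}$$

Indeed, Clarke's directional derivative dominates the ordinary one, so $-g\in\partial(-f)(x)$ by definition. Moreover $\partial(-f)=-\partial f$ [10, Proposition 2.3.1].

**Lemma 2.2.** *Suppose that $\Phi(x^*)=0$ and that every matrix in $\partial_C\Phi(x^*)$ is nonsingular. Write $h=x-x^*$, $J=\Phi'_\tau(x)$ and $R(x)=F(x)-F(x^*)-F'(x)h$. There are $C,\varepsilon>0$ such that, for $\|h\|\le\varepsilon$ and $0<\tau\le\varepsilon$,*

$$\|\Phi_\tau(x)-Jh\|\le C\big(\tau+\|h\|^2+\|R(x)\|\big), \tag{2.5}$$

$$\|J\|\le C,\qquad\|J^{-1}\|\le C, \tag{2.6}$$

$$C^{-1}\|h\|\le\|\Phi(x)\|\le C\|h\|. \tag{2.7}$$

*Proof.* By (2.3), $J$ is bounded for $x$ near $x^*$. Let $V$ be any limit of $J$ along a sequence $(\tau,x)\to(0,x^*)$. Fix $i$, let $V_i$ be the $i$-th row of $V$, and put $z=(\tau,x_i,F_i(x))$ and $z^*=(0,x_i^*,F_i(x^*))$. We claim that

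$$\varphi(z)=\varphi'(z)(z-z^*)+O(\|z-z^*\|^2)\qquad\text{and}\qquad V_i\in\partial\Phi_i(x^*). \tag{2.8}$$

If $r(z^*)>0$, then $\varphi$ is smooth near its zero $z^*$. The first claim is then Taylor's formula, and $V_i=\Phi_i'(x^*)$.

If $r(z^*)=0$, then (2.1) and $\varphi(z^*)=0$ give $\varphi(z^*+w)=\varphi(w)$ for all $w$. So the first claim is Euler's identity at $z-z^*$, with no error term. Concavity and Euler's identity also give $\varphi(w)\le\varphi(z)+\varphi'(z)(w-z)=\varphi'(z)w$. Take $w=(0,v_i,F_i'(x)v)$ with $v\in\Re^n$ and pass to the limit:

$$V_iv\ge\varphi\big(0,v_i,F_i'(x^*)v\big)=\Phi_i'(x^*;v).$$

The equality follows from $\varphi(z^*+w)=\varphi(w)$ and homogeneity. Now (2.4) completes the proof of (2.8).

The first part of (2.8) gives (2.5), because $\|z-z^*\|=O(\tau+\|h\|)$ and

$$\varphi'(z)(z-z^*)=(Jh)_i+\tau\,\partial_\tau\varphi(z)+R_i(x)\,\partial_b\varphi(z).$$

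The second part shows that every limit $V$ is nonsingular, which gives (2.6) by compactness. Combining (2.5) with (2.6) and letting $\tau\downarrow0$, we obtain

$$\|h\|\le C\|\Phi(x)\|+C^2\big(\|h\|^2+\|R(x)\|\big).$$

Since $R(x)=o(\|h\|)$, the lower bound in (2.7) follows after decreasing $\varepsilon$ and increasing $C$. The upper bound holds because $\Phi$ is locally Lipschitz. □

## 3 The algorithm

**Algorithm 3.1** (Zhu and Hao [6]).

**Step 0.** Choose $\alpha,\sigma,\eta,\rho,\gamma\in(0,1)$ and $x^0$ with $\Phi(x^0)\ne0$. Put $\beta_0=\|\Phi(x^0)\|$, $\tau_0=\alpha\beta_0/(2\kappa)$ and $k=0$.

**Step 1.** With $\mu_k=\|\Phi_{\tau_k}(x^k)\|$ and $J_k=\Phi'_{\tau_k}(x^k)$, solve

$$(J_k^TJ_k+\mu_kI)d^k=-J_k^T\Phi_{\tau_k}(x^k). \tag{3.1}$$

**Step 2.** Put $\lambda_k=1$ if

$$\|\Phi_{\tau_k}(x^k+d^k)\|\le\gamma\mu_k. \tag{3.2}$$

Otherwise let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with

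$$\Psi_{\tau_k}(x^k+\lambda d^k)-\Psi_{\tau_k}(x^k)\le\sigma\lambda\nabla\Psi_{\tau_k}(x^k)^Td^k. \tag{3.3}$$

**Step 3.** Put $x^{k+1}=x^k+\lambda_kd^k$. Stop if $\nabla\Psi(x^{k+1})$ exists and is zero.

**Step 4.** If

$$\|\Phi(x^{k+1})\|\le\max\big\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\tau_k}(x^{k+1})\|\big\}, \tag{3.4}$$

put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose

$$0<\tau_{k+1}\le\min\Big\{\Big(\frac{\alpha\beta_{k+1}}{2\kappa}\Big)^2,\ \frac{\tau_k}2\Big\}. \tag{3.5}$$

Otherwise keep $\beta_{k+1}=\beta_k$ and $\tau_{k+1}=\tau_k$. Increase $k$ by one and return to Step 1.

**Remark.** In [6] the minimum in (3.5) has a third entry $\overline\tau$. Omitting it only allows more choices of $\tau_{k+1}$, and our theorems and examples hold for every choice. If $\mu_k=0$, the only case in which (3.1) can be singular, we take the solution $d^k=0$.

The line search is finite. This is clear if $d^k=0$, and otherwise it follows from

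$$\nabla\Psi_{\tau_k}(x^k)^Td^k=-\|J_kd^k\|^2-\mu_k\|d^k\|^2<0.$$

As in [6], we study runs that do not stop. Since $\Phi$ is locally Lipschitz, $\nabla\Psi$ exists and vanishes at each zero of $\Phi$. So $\Phi(x^k)\neq0$ and $\beta_k>0$ along such a run. We also have

$$\|\Phi_{\tau_k}(x^{k+1})\|\le\mu_k,\qquad\|d^k\|^2\le\mu_k. \tag{3.6}$$

The first inequality comes from Step 2. The second holds because $d^k$ minimizes $\|\Phi_{\tau_k}(x^k)+J_kd\|^2+\mu_k\|d\|^2$, whose value at $d=0$ is $\mu_k^2$.

Finally, define

$$K=\{0\}\cup\{k+1:\ \text{(3.4) holds in iteration }k\}.$$

## 4 Convergence of the algorithm

Throughout this section $F$ is continuously differentiable and $\{x^k\}$ is an infinite sequence generated by Algorithm 3.1.

**Theorem 4.1.** *(a) If $K$ is infinite, then*

$$\tau_k\to0,\qquad\Phi_{\tau_k}(x^k)\to0,\qquad\Phi(x^k)\to0. \tag{4.1}$$

*(b) If $K$ is finite and $\tau>0$ is the final value of $\tau_k$, then every accumulation point $x^*$ satisfies*

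$$\Phi(x^*)\ne0,\qquad\Phi_\tau(x^*)\ne0,\qquad\Phi'_\tau(x^*)^T\Phi_\tau(x^*)=0.$$

*Proof.* (a) By (2.2) and (3.6), $\mu_{k+1}\le\mu_k+\kappa(\tau_k-\tau_{k+1})$. Hence $\mu_k+\kappa\tau_k$ is nonincreasing, with a limit $E\ge0$. Since $K$ is infinite, (3.5) gives $\tau_k\to0$. Thus $\mu_k\to E$, and $\|\Phi(x^k)\|\to E$ by (2.2). Also $\beta_k\to E$, because $\beta_k=\|\Phi(x^j)\|$ for the largest $j\in K$ with $j\le k$. For the infinitely many $k$ with $k+1\in K$,

$$\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \kappa\tau_k/\alpha\}.$$

In the limit $E\le\eta E$, so $E=0$.

(b) Let $\beta>0$ be the final value of $\beta_k$. For $k>\max K$, the failure of (3.4) in iteration $k-1$ gives

$$\|\Phi(x^k)\|>\eta\beta,\qquad\mu_k>(1-\alpha)\|\Phi(x^k)\|>(1-\alpha)\eta\beta.$$

So $\Phi(x^*)\ne0$ and $\Phi_\tau(x^*)\ne0$. By (3.6), $\mu_k$ is eventually nonincreasing. Its limit is positive, so (3.2) holds only finitely often.

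Near $x^*$, equation (3.1) with parameter $\tau$ defines a continuous direction $d(x)$. Put $s(x)=\nabla\Psi_\tau(x)^Td(x)$ and suppose that $\nabla\Psi_\tau(x^*)\ne0$. Then $s(x^*)<0$. For some integer $m\geq 0$, the inequalities

$$\Psi_\tau(x+\rho^md(x))-\Psi_\tau(x)<\sigma\rho^ms(x)<\tfrac12\sigma\rho^ms(x^*)$$

therefore hold at $x=x^*$, and by continuity on a neighbourhood of $x^*$. Whenever $k$ is large and $x^k$ lies in this neighbourhood, $\lambda_k\ge\rho^m$, so $\Psi_\tau$ drops by at least $\frac12\sigma\rho^m|s(x^*)|$. This happens infinitely often, which contradicts the convergence of $\Psi_\tau(x^k)=\mu_k^2/2$. Hence $\Phi'_\tau(x^*)^T\Phi_\tau(x^*)=\nabla\Psi_\tau(x^*)=0$. □

The corrected form of (G) follows at once.

**Theorem 4.2.** *Suppose that some accumulation point $x^*$ of $\{x^k\}$ satisfies*

$$x^*\text{ solves (1.1)}\qquad\text{or}\qquad F'(x^*)\text{ is a }P_0\text{-matrix}. \tag{4.2}$$

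*Then $K$ is infinite, (4.1) holds, and every accumulation point solves (1.1).*

*Proof.* If $K$ were finite, Theorem 4.1(b) would show that $x^*$ is not a solution and that $\Phi'_\tau(x^*)$ is singular. By Lemma 2.1, this contradicts (4.2). So Theorem 4.1(a) applies, and the last assertion follows from the continuity of $\Phi$. □

We now prove the corrected form of (L).

**Theorem 4.3.** *Let $x^*$ be an accumulation point that satisfies (4.2), and let every matrix in $\partial_C\Phi(x^*)$ be nonsingular. Then $\lambda_k=1$ and $k\in K$ for all large $k$, and $x^k\to x^*$ Q-superlinearly. If $F'$ is Lipschitz near $x^*$, the convergence is Q-quadratic.*

*Proof.* By Theorem 4.2, $K$ is infinite, (4.1) holds and $\Phi(x^*)=0$. Take $C$ and $\varepsilon$ from Lemma 2.2, and put $h^k=x^k-x^*$ and $e_k=\|h^k\|>0$.

By (3.6), $\|x^{k+1}-x^k\|\le\sqrt{\mu_k}\to0$. So for large $k$, the bound $e_k\le\varepsilon/2$ implies $e_{k+1}\le\varepsilon$, and then (2.7) gives

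$$e_{k+1}\le C\|\Phi(x^{k+1})\|\le\varepsilon/2.$$

Since $x^*$ is an accumulation point, this applies to all large $k$. Hence $e_k\to0$.

Now let $k\to\infty$ in $K$. Then $\beta_k=\|\Phi(x^k)\|$ and $\tau_k\le\beta_k^2=O(e_k^2)$. By (2.7) and (2.2), both $\beta_k$ and $\mu_k$ lie between fixed positive multiples of $e_k$. Equation (3.1) can be written as

$$(J_k^TJ_k+\mu_kI)(h^k+d^k)=\mu_kh^k-J_k^T\big(\Phi_{\tau_k}(x^k)-J_kh^k\big).$$

By (2.6), the eigenvalues of the symmetric matrix on the left are at least $C^{-2}$. Hence (2.5) yields

$$\|h^k+d^k\|=O\big(e_k^2+\|R(x^k)\|\big)=o(e_k). \tag{4.3}$$

By (2.7) and (2.2), it follows that $\|\Phi_{\tau_k}(x^k+d^k)\|=o(\mu_k)$ and $\|\Phi(x^k+d^k)\|=o(\beta_k)$. So (3.2) and (3.4) hold for every sufficiently large $k\in K$. That is, $x^{k+1}=x^k+d^k$ and $k+1\in K$.

By induction, all large $k$ belong to $K$, and (4.3) becomes $e_{k+1}=o(e_k)$. If $F'$ is Lipschitz near $x^*$, then $R(x^k)=O(e_k^2)$, and (4.3) gives $e_{k+1}=O(e_k^2)$. □

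## 5 Counterexamples

In both examples $n=1$. The parameters $\theta\in[0,1]$ and $\alpha,\sigma,\eta,\rho,\gamma\in(0,1)$ are arbitrary.

**Example 5.1.** *Without (4.2), statements (G) and (L) fail, even for affine $F$.*

Put $p=\sqrt{1+\alpha^2}$. Since $p>1$, we can choose $c\in(0,1)$ with

$$\frac{1-\theta}2<c<\frac{p-\theta}{p+1}.$$

Let $F(x)=-8-cx$ and $x^0=0$. Then $\beta_0=16$, and $\tau:=\tau_0$ satisfies $2\tau^2=64\alpha^2$. With $A=1+c^2+2\theta c\in(1,4)$, the functions $g_t=-\Phi_t$ are

$$g_t(x)=8-(1-c)x+\sqrt{Ax^2+16(c+\theta)x+64+2t^2}.$$

They are convex by (2.1), and the choice of $c$ gives

$$g_0'(0)=2c-1+\theta>0,\qquad g_\tau'(0)=c-1+\frac{c+\theta}{p}<0.$$

On $[0,\infty)$ we therefore have $g_0'>0$ and $g_\tau\ge g_0\ge16$. The square root is at least $8$ there, and for $t=\tau$ its radicand has no real zero. Hence $0<g_\tau''\le A/8<1/2$ on $[0,\infty)$. Since $g_\tau'(x)\to c-1+\sqrt A>0$ as $x\to\infty$, the function $g_\tau'$ has a unique positive zero $x^*$.

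Suppose that $x^k\in[0,x^*)$, $\tau_k=\tau$ and $\beta_k=16$, as is true for $k=0$. Then

$$x^{k+1}=x^k-\omega_kg_\tau'(x^k),\qquad\omega_k=\frac{\lambda_k\,g_\tau(x^k)}{g_\tau'(x^k)^2+g_\tau(x^k)}\in(0,1].$$

The mean value theorem gives $0<-g_\tau'(x^k)\le(x^*-x^k)/2$, so

$$\tfrac12(x^*-x^k)\le x^*-x^{k+1}<x^*-x^k. \tag{5.1}$$

The algorithm does not stop, because $\Psi'=g_0g_0'>0$ at $x^{k+1}$. The test (3.4) fails, because its left side is at least $16$ and its right side is at most $\max\{16\eta,8\}$.

By induction, the run is infinite and $K=\{0\}$. The sequence is increasing and bounded, and Theorem 4.1(b) shows that its limit is $x^*$. Since $|\Phi(x^*)|\ge16$, statement (G) is false. Moreover $\partial_C\Phi(x^*)=\{-g_0'(x^*)\}$ consists of a nonzero number, while (5.1) excludes superlinear convergence. So (L) is false too.

The same failure occurs for a solvable problem. Adding $\max\{x-x^*-1,0\}^3$ to $F$ leaves the run unchanged, since all iterates and trial points lie in $[0,x^*)$. The new function is $C^2$ and has a positive zero, which solves (1.1).

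**Example 5.2.** *Without the Lipschitz condition, the quadratic rate fails, even for strongly monotone $F$.*

Write $x=1+t$ and let $F(x)=t+t|t|^{1/2}$. Then $F$ is $C^1$ with $F'\ge1$, and $x^*=1$ solves (1.1). The function $\varphi$ is smooth near $(0,1,0)$, and its gradient at that point is $(0,0,1+\theta)$. Hence $\partial_C\Phi(1)=\{1+\theta\}$. As $t\downarrow0$, uniformly for $0\le\tau\le|\Phi(x)|$,

$$\Phi_\tau(x)=(1+\theta)F(x)+O(t^2),\qquad\Phi_\tau'(x)=(1+\theta)F'(x)+O(t).$$

Let $k\in K$ and $x^k=1+t$ with $t>0$ small. Then $\tau_k\le\beta_k=|\Phi(x^k)|$, and both $\beta_k$ and $\mu_k$ are of exact order $t$. So (3.1) gives

$$t+d^k=t-\frac{F(x^k)}{F'(x^k)}+O(t^2)=\tfrac12t^{3/2}+O(t^2).$$

For all sufficiently small $t$, it follows that $0<t+d^k<t$, that (3.2) and (3.4) hold, and that $\Psi'(x^{k+1})>0$. By induction, every $x^0>1$ close enough to $1$ generates an infinite sequence with

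$$x^k\to1,\qquad\frac{x^{k+1}-1}{(x^k-1)^{3/2}}\to\frac12 .$$

The order of convergence is exactly $3/2$.

## 6 Conclusion

The convergence theorems of [6] do not hold for every continuously differentiable $F$. Along an infinite run, either the residual tends to zero, or the smoothing parameter freezes and every accumulation point is a stationary point of the smoothed merit function that does not solve the problem. Condition (4.2) at a single accumulation point excludes the second case. Nonsingularity of the C-subdifferential there gives superlinear convergence, and a locally Lipschitz Jacobian makes it quadratic. The examples show that neither added hypothesis can simply be dropped.

## References

[1] Chen X., Qi L., Sun D., Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, Math. Comp., 1998, 67, 519–540.

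[2] Kanzow C., Pieper H., Jacobian smoothing methods for nonlinear complementarity problems, SIAM J. Optim., 1999, 9, 342–372.

[3] Qi L., Sun D., Zhou G., A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program., 2000, 87, 1–35.

[4] Yamashita N., Fukushima M., On the rate of convergence of the Levenberg–Marquardt method, Computing Suppl., 2001, 15, 239–249.

[5] Boos E., Gonçalves D.S., Bazán F.S.V., Levenberg–Marquardt method with singular scaling and applications, arXiv:2305.07755, 2023.

[6] Zhu J., Hao B., A new smoothing method for solving nonlinear complementarity problems, Open Math., 2019, 17, 104–119.

[7] Bian W., Chen X., A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty, SIAM J. Numer. Anal., 2020, 58, 858–883.

[8] Bertsekas D.P., Nonlinear Programming, 2nd ed., Athena Scientific, Belmont, 1999.

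[9] Moré J.J., Sorensen D.C., Computing a trust region step, SIAM J. Sci. Stat. Comput., 1983, 4, 553–572.

[10] Clarke F.H., Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
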